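# Recovering bounded graph signals as well as the best graph: Batch and online limits under independent erasures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph learning, Incomplete data, Graph signal recovery, Minimax lower bound, Online learning

## Abstract

Graphs learned from incomplete signals are often used to fill in the missing values. We determine how closely any method can match the best graph at this task. The data are $T$ arbitrary signals in $[0,1]^d$, and each entry is observed independently with known probability $p\le0.9$. The benchmark is harmonic interpolation on the best sequence of weighted graphs with at most $K$ constant pieces. We show that the minimax excess mean squared error has order
$$\min\Big\{1,\sqrt{K\ln(2dp)/(pT)}\Big\},$$
provided that $dp$ is large, $T\le e^d$, and $pT/K\le(dp)^{2-\gamma}$ for a fixed $\gamma>0$. The lower bound holds for all batch methods, and it is attained online without ever seeing a missing value. The rate depends on how often single nodes are observed, so it can vanish even when most pairs are never observed together. The estimators that attain it are not computationally efficient. Two further worst-case examples concern a static graph. Estimators of polylogarithmic degree need $\min\{d,p^{-2}\}$ signals up to logarithms, and matching the heat-kernel filter needs order $dp$ signals.

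## 1. Introduction

Graph learning (GL) infers a weighted graph from signals on its nodes. A standard approach in graph signal processing (GSP) seeks a graph on which the signals are smooth [1,2]. When values are missing, the graph also serves to fill them in, and several methods treat the two tasks jointly [3,4].

Zhang and Wang [5] formulate this joint problem through expectation maximization (EM) and bound the dynamic regret of an online version. Their regret is measured on an objective built from the algorithm's own imputations. The bound contains a cumulative error $E(T)$, caused by the missing values, that is not controlled. They leave open when the missing signals can be recovered, and what happens for other graph filters.

Existing theory answers these questions only in part. The recovery limits in [6] assume a known graph, and the Laplacian estimation rates in [7] assume complete signals. Peng and Shen [4] bound the graph estimation error from incomplete signals under a Gaussian model. Balcan and Sharma [8] learn graphs from parametrized families using labeled instances. If each entry is observed with probability $p$, covariance estimation from $T$ signals is governed by $p^2T$, the expected number of joint observations of a pair [9].

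The closest results concern block models [10,11]. In particular, Even [11] finds the sampling thresholds for clustering a balanced, separated Gaussian mixture with missing entries. When clusters are large enough, logarithmically many observations per node suffice, although low-degree polynomials can need many more. In graph terms, this covers disjoint cliques under a correct signal model. We know of no comparable result for general weighted graphs, which have $\binom d2$ free weights on arbitrary scales.

We therefore compare the error on the missing entries with that of the best graph, and assume no signal model. For signals in $[0,1]^d$ and independent observation with $1/d\le p\le0.9$, the contributions are as follows.

- We prove that every method has worst-case excess error at least of order $\min\{1,\sqrt{K\ln(2dp)/(pT)}\}$ against $K$ successive graphs. This holds for large $dp$ and $pT/K\le(dp)^{2-\gamma}$.
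- We match this bound up to a constant, with no restriction on degrees, weights, or spectra. For $K=1$, a batch estimator does so with a single learned graph. For any $K$ and $T\le e^d$, an online estimator does so without delay. Neither runs in polynomial time.
- We construct examples showing that the rate extends neither to low-degree estimators nor to the heat-kernel filter.

Section 2 gives the background. Sections 3 and 4 treat the batch and online problems. Section 5 presents the two examples, and Section 6 concludes.

**Notations:** Vectors and matrices are bold, $\mathbf x[i]$ is the $i$th entry of $\mathbf x$, and $[d]=\{1,\dots,d\}$. We write $\mathbb I$ for an indicator and $\mathrm{KL}$ for the Kullback–Leibler divergence. A *$q$-thinning* of a set keeps each element independently with probability $q$. The letter $C$ denotes absolute constants that may change between occurrences.

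## 2. GSP background

Consider an undirected graph on $\mathcal V=[d]$ with non-negative weights $\mathbf W$, degree matrix $\mathbf D$, and Laplacian $\mathbf L=\mathbf D-\mathbf W$. Given a filter $g$ and a mean $\boldsymbol\mu$, the E step of [5, Eq. (18)] recovers the missing part of a signal from its observed part by
$$\hat{\mathbf x}_m=\boldsymbol\mu_m+\boldsymbol\Sigma_{mo}\boldsymbol\Sigma_{oo}^{-1}(\mathbf x_o-\boldsymbol\mu_o),\qquad\boldsymbol\Sigma=g^2(\mathbf L).\tag{1}$$
For the smoothness model $\boldsymbol\Sigma=(\mathbf L+\tau\mathbf I)^{-1}$, the regression matrix in (1) equals $(\mathbf I-\mathbf P_{mm})^{-1}\mathbf P_{mo}$, where $\mathbf P=(\mathbf D+\tau\mathbf I)^{-1}\mathbf W$.

As $\tau\to0$, this becomes harmonic interpolation [12], which minimizes $(\hat{\mathbf x}-\boldsymbol\mu)^\top\mathbf L(\hat{\mathbf x}-\boldsymbol\mu)$ subject to the observed values. On a connected graph, the choice $\boldsymbol\Sigma=\mathbf L^\dagger$ in [5] adds the constraint $\mathbf 1^\top(\hat{\mathbf x}-\boldsymbol\mu)=0$. We omit this constraint because the sum of a general signal is unknown.

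Accordingly, a *model* is a pair $\theta=(\boldsymbol\mu,\mathbf P)$ with $\boldsymbol\mu\in[0,1]^d$ and $\mathbf P$ substochastic. Run the Markov chain $\mathbf P$ from a node $i$ outside the observed set $O$. Let $J(i,O)$ be the first node of $O$ that it visits, or $\bot$ if there is none. The recovered value is
$$h_\theta(i,O,\mathbf x)=\boldsymbol\mu[i]+\mathbb E\,(\mathbf x-\boldsymbol\mu)[J(i,O)]\in[-1,2],\tag{2}$$
where every vector has the value $0$ at $\bot$.

This definition covers every $\tau\ge0$, as well as directed graphs. We write $\Theta_{\rm u}$ for the models given by undirected graphs with $\tau=0$, where an isolated node has a zero row in $\mathbf P$.

## 3. Batch recovery from incomplete data

### 3.1. Problem formulation

We make two assumptions.

**Assumption 1.** The matrix $\mathbf X=[\mathbf x_1,\dots,\mathbf x_T]\in[0,1]^{d\times T}$ is fixed before the observed entries are drawn.

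**Assumption 2.** The observed sets $O_1,\dots,O_T$ are independent $p$-thinnings of $\mathcal V$, where $p$ is known and $1/d\le p\le0.9$.

Assumption 1 requires no smoothness, stationarity, or independence across time. Assumption 2 is the basic case of data missing completely at random, and it covers the missing ratios $0.1$ to $0.5$ tested in [5]. Throughout, $n=dp$ is the expected number of observed nodes per signal.

A *rule* $f(i,O,\mathbf x)$ is defined for $i\notin O$ and reads $\mathbf x$ only on $O$. Its error on the missing entries and its leave-one-out error are
$$\ell_t(f)=\frac{\sum_{i\notin O_t}\big(f(i,O_t,\mathbf x_t)-\mathbf x_t[i]\big)^2}{d(1-p)},\qquad
\hat\ell_t(f)=\frac{\sum_{i\in O_t}\big(f(i,O_t\setminus i,\mathbf x_t)-\mathbf x_t[i]\big)^2}{dp}.$$
Only $\hat\ell_t$ is observable. For a fixed rule, both have the mean
$$R_t(f)=\frac1d\sum_i\mathbb E\big(f(i,O_t\setminus i,\mathbf x_t)-\mathbf x_t[i]\big)^2.$$

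For a class $\Theta$ of models and $1\le K\le T$, the *excess error* of an estimator $\hat{\mathbf X}$ is
$$\mathcal E_K(\Theta)=\frac{\mathbb E\sum_t\sum_{i\notin O_t}(\hat{\mathbf x}_t[i]-\mathbf x_t[i])^2}{Td(1-p)}-\inf\frac1T\sum_tR_t(h_{\theta_t}).\tag{3}$$
The infimum is over sequences in $\Theta$ with at most $K$ constant pieces. These may depend on the complete matrix $\mathbf X$. The target rate is
$$\varepsilon_K=\min\Big\{1,\sqrt{K\ln(2n)/(pT)}\Big\}.$$

### 3.2. Lower bound

**Theorem 1.** *For every $\gamma\in(0,1]$ there are $c_\gamma,n_\gamma>0$ with the following property. Under Assumptions 1–2, suppose that $n\ge n_\gamma$ and $pT/K\le n^{2-\gamma}$. Then every estimator has $\mathcal E_K(\Theta_{\rm u})\ge c_\gamma\varepsilon_K$ for some $\mathbf X$.*

**Proof.** We embed a convex aggregation problem [13] at each of at least $d/2$ nodes. Split $[T]$ into $K$ intervals of length at most $T'=\lceil T/K\rceil$, and set
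$$M=\lceil n^{\gamma/4}\rceil,\qquad k=\big\lceil2\sqrt{pT'/\ln M}\big\rceil.$$
For large $n$ we have $M\ge16$ and $k\le4n^{1-\gamma/2}$. Form $kM+1\le n$ disjoint groups of $\lceil3\ln(n)/p\rceil+1$ nodes each. They use $O(n^{1-\gamma/4}\ln(n)/p)$ nodes, which is at most $d/2$ for large $n$. Call the other nodes *targets*.

*The signals.* One group always has the value $1/2$. The others are indexed by $(r,b)\in[k]\times[M]$ and have the value $(1+z_{t,r,b})/2$ at time $t$, where the $z_{t,r,b}$ are independent uniform signs. In each interval, every target $i$ draws independent uniform indices $b_{i,1},\dots,b_{i,k}\in[M]$. The target values are conditionally independent Bernoulli variables with means
$$y_{t,i}=\frac12+\frac1{4k}\sum_{r=1}^kz_{t,r,b_{i,r}}\in[1/4,3/4].$$

*The benchmark.* Make each group a clique with edge weight $w$. Join target $i$ to one node of the constant group with weight $1/2$, and to one node of each group $(r,b_{i,r})$ with weight $1/(2k)$. Take $\boldsymbol\mu=\mathbf 1/2$, so that all predictions lie in $[0,1]$.

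For any node $i$, the set $O_t\setminus i$ meets every group with probability at least $1-n^{-2}$. On this event, as $w\to\infty$, a walk inside a group reaches an observed node before leaving it with probability tending to one. The prediction therefore tends to the exact value at a group node and to $y_{t,i}$ at a target. Its limiting mean squared error is at most $n^{-2}$ and $\mathbb E(\mathbf x_t[i]-y_{t,i})^2+n^{-2}$, respectively.

*The estimator.* Reveal all the signs $z$, and condition on target $i$ being missing at time $t$. Let $\mathbf q_r$ be the posterior distribution of $b_{i,r}$. It depends only on the signs and the observations of $i$ at other times. Hence the signs at time $t$ are independent of $(b_{i,r},\mathbf q_r)_{r\le k}$.

By orthonormality of these signs, the error of the posterior mean exceeds $\mathbb E(\mathbf x_t[i]-y_{t,i})^2$ by
$$\frac1{16k^2}\sum_r\big(1-\mathbb E\|\mathbf q_r\|_2^2\big)\ge\frac1{16k^2}\sum_r\big(1-\mathbb E\max_b\mathbf q_r[b]\big).\tag{4}$$
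The last expectation is the best probability of guessing $b_{i,r}$. Revealing the other indices can only increase it.

Each observed value of $i$ then has KL divergence at most $(4k)^{-2}/(3/16)=1/(3k^2)$ from the Bernoulli law whose mean omits the $r$th term. The information about $b_{i,r}$ is thus at most $pT'/(3k^2)\le(\ln M)/12$. By Fano's inequality, the guess succeeds with probability at most $1/12+\ln2/\ln M\le1/2$.

It follows that (4) is at least $1/(32k)$. The average of (3) over $\mathbf X$ is therefore at least $1/(64k)-n^{-2}\ge1/(128k)\ge c_\gamma\varepsilon_K$. ∎

The choice $\gamma=1$ already covers every $T\le Kd$. The graphs in this construction are very simple. We show next that arbitrary graphs are no harder.

### 3.3. Proposed batch estimator

The estimator rests on two facts. Every model is approximately an average of rules with short descriptions, and cross-validation is reliable uniformly over such averages.

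**Sketches.** For $j\ge1$, let $\eta_j=16^{-j}$ and $B_j=\lceil n/\eta_j\rceil^2$. A *sketch* $s$ of level $j$ consists of:

- a vector $\mathbf u\in\{0,1\}^d$;
- blocks $A_1,\dots,A_{B_j}\subseteq\mathcal V$, of total size $|s|=\sum_b|A_b|$;
- a pointer in $[B_j]\cup\{\bot\}$ for each node and each non-empty block.

The list of node $i$ is obtained by following the pointers from $i$ and reading each block in increasing order. Reading skips $i$ and stops at $\bot$, an empty block, or a repeated block. Let $J_s(i,O)$ be the first member of $O$ in this list, or $\bot$, and define
$$F_s(i,O,\mathbf x)=\mathbf u[i]+(\mathbf x-\mathbf u)[J_s(i,O)]\in[-1,2].$$
Level $0$ has a single sketch $s_0$, with $F_{s_0}=0$.

**Atoms.** Fix $0<\lambda\le10^{-4}$, and let $N\ge1$ be the largest integer with $2304\cdot4^N\lambda\le1$. An *atom* is a triple $a=(j,s,s')$, where $1\le j\le N$ and $s,s'$ have levels $j,j-1$. Its rule is $f_a=2^j(F_s-F_{s'})$. We add one more atom with $f_a=0$. The set of atoms is finite. For a distribution $\rho$ on it, let $f_\rho=\sum_a\rho(a)f_a$.

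**Criterion.** Let $O_t'$ be a $\frac12$-thinning of $O_t$, and put
$$\psi_a(i,O)=1+\sup_{\mathbf x\in[0,1]^d}|f_a(i,O,\mathbf x)|,\qquad v_t(a)=\frac1d\sum_i\mathbb E\big[\psi_a(i,O_t'\setminus i)^4\mid O_t\big].$$
With $v_t(\rho)=\sum_a\rho(a)v_t(a)$ and $C_0=10240$, the penalized leave-one-out error is
$$\Phi_t(\rho)=\hat\ell_t(f_\rho)+C_0\lambda\,v_t(\rho).\tag{5}$$
It is convex in $\rho$ and uses only observed data.

Lemma 2 below assigns a distribution $\rho_\theta$ to each model, without using the data. The observable approximation error is
$$e_t(\theta)=\frac4{d(1-p)}\sum_{i\notin O_t}\big|(h_\theta-f_{\rho_\theta})(i,O_t,\mathbf x_t)\big|.$$

> **Algorithm 1** Batch graph selection
>
> **Input:** The observed entries and a class $\Theta$ of models.
> 1. Set $\lambda=10^{-4}\varepsilon_1$.
> 2. Choose $\hat\theta\in\Theta$ that minimizes $\sum_t[\Phi_t(\rho_\theta)+e_t(\theta)]$ to within $\lambda$.
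>
> **Output:** The model $\hat\theta$ and the values $\hat{\mathbf x}_t[i]=h_{\hat\theta}(i,O_t,\mathbf x_t)$.

### 3.4. Error analysis

We need three lemmas.

**Lemma 1.** *For every model, one can couple walks from all nodes with sketches $s_j$ of all levels $j\ge1$ so that:*

1. *the sketches share one vector $\mathbf u$, which has mean $\boldsymbol\mu$ and is independent of the walks;*
2. *$\mathbb E|s_j|\le7jd$;*
3. *if $O$ is an independent $q$-thinning of $\mathcal V\setminus i$ with $q\in\{p/2,p\}$, then $\Pr\big(J_{s_j}(i,O)\ne J(i,O)\big)\le5\eta_j$.*

**Lemma 2.** *There is a distribution $\pi$ with full support on the atoms, depending only on $d,p,\lambda$, with the following property. Every model $\theta$ has a distribution $\rho_\theta$ such that $f_{\rho_\theta}\in[-1,2]$ and, for all $i$, $t$ and $\mathbf x\in[0,1]^d$,*
$$\mathrm{KL}(\rho_\theta\|\pi)\le Cd\ln(2n),\qquad\mathbb E\,v_t(\rho_\theta)\le C,\qquad\mathbb E\big|(h_\theta-f_{\rho_\theta})(i,O_t\setminus i,\mathbf x)\big|\le C\lambda.$$

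**Lemma 3.** *Under Assumptions 1–2, let $I\subseteq[T]$ be fixed, and let $\rho,\nu$ be random distributions on the atoms. If $\nu$ is independent of $(O_t)_{t\in I}$, then*
$$\mathbb E\sum_{t\in I}\big[\ell_t(f_\rho)-\Phi_t(\rho)\big]\le\frac2{\lambda n}\,\mathbb E\,\mathrm{KL}(\rho\|\nu).$$

Appendix A proves the three lemmas.

Lemmas 1–2 show that a graph costs only $O(d\ln(2n))$ nats for the purpose of recovery. Lemma 3 shows that one signal supplies the equivalent of $n$ validation points. This is not automatic, because erasing one hub can change the predictions at all nodes. Concentration bounds for nearest-neighbor cross-validation such as [14] exclude hubs through a geometric bound on in-degrees, which general graphs lack.

**Theorem 2.** *Under Assumptions 1–2, for every non-empty class $\Theta$ of models and every $\mathbf X$, Algorithm 1 satisfies $\mathcal E_1(\Theta)\le C\varepsilon_1$.*

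**Proof.** Every model has squared error at most $4$, so assume $\varepsilon_1<1$. For $x\in[0,1]$, the map $y\mapsto(y-x)^2$ is $4$-Lipschitz on $[-1,2]$. Thus $\ell_t(h_\theta)\le\ell_t(f_{\rho_\theta})+e_t(\theta)$ for all $\theta$. For fixed $\theta$, Lemma 2 also gives
$$\mathbb E\big[\Phi_t(\rho_\theta)+e_t(\theta)\big]\le R_t(h_\theta)+C\lambda.\tag{6}$$
Apply Lemma 3 with $I=[T]$, $\nu=\pi$ and $\rho=\rho_{\hat\theta}$. For any $\theta\in\Theta$,
$$\begin{aligned}\mathbb E\sum_t\ell_t(h_{\hat\theta})&\le\mathbb E\sum_t\big[\Phi_t(\rho_{\hat\theta})+e_t(\hat\theta)\big]+\frac{Cd\ln(2n)}{\lambda n}\\&\le\sum_tR_t(h_\theta)+C\lambda T+\frac{C\ln(2n)}{\lambda p}.\end{aligned}$$
The second inequality uses the choice of $\hat\theta$ and (6). Dividing by $T$ and substituting $\lambda$ proves the claim. ∎

### 3.5. Some discussions

(1) The effective sample size is $pT$. For example, let $p=d^{-1/2}$ and $T=\lceil\sqrt d\ln^2d\rceil$. The excess error tends to zero, although $p^2T\to0$ and almost every pair of nodes is never observed together.

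(2) The class $\Theta$ is arbitrary, so the output can be required to be undirected or sparse. The guarantee concerns recovery. It does not assert that a generating topology is identified.

(3) Theorem 1 is a worst-case statement over bounded signals. Faster rates may be possible under the Gaussian assumption of [5].

## 4. Online recovery from incomplete data

Now the observed part of $\mathbf x_t$ arrives at time $t$, and its missing values must be filled in immediately. Their true values are never revealed.

### 4.1. Proposed online estimator

The leave-one-out error of the current signal is available before recovery, so we can update first and predict afterwards. The update is an implicit entropic step, as in online PAC-Bayes learning [15], followed by fixed-share mixing [16]. It maintains a distribution on atoms rather than a graph.

> **Algorithm 2** Online recovery
>
> **Input:** $d$, $p$, $T$ and $K$. Set $\lambda=10^{-4}\varepsilon_K$, $\beta=2/(\lambda n)$ and $\nu_1=\pi$.
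>
> **For** $t=1,\dots,T$:
> 1. Receive the entries of $\mathbf x_t$ on $O_t$.
> 2. Compute $\rho_t=\arg\min_\rho\{\Phi_t(\rho)+\beta\,\mathrm{KL}(\rho\|\nu_t)\}$.
> 3. For $i\notin O_t$, output $f_{\rho_t}(i,O_t,\mathbf x_t)$ clipped to $[0,1]$.
> 4. Set $\nu_{t+1}=(T\rho_t+\pi)/(T+1)$.

### 4.2. Dynamic regret analysis

The quantity $T\mathcal E_K$ is the dynamic regret measured on the missing values themselves.

**Theorem 3.** *Under Assumptions 1–2, if $T\le e^d$, then Algorithm 2 satisfies $\mathcal E_K(\Theta)\le C\varepsilon_K$ for every $\mathbf X$ and every non-empty class $\Theta$ of models.*

**Proof.** Clipping cannot increase the error and bounds it by one, so assume $\varepsilon_K<1$. Since $\nu_t$ is independent of $O_t$, Lemma 3 gives
$$\mathbb E\,\ell_t(f_{\rho_t})\le\mathbb E\big[\Phi_t(\rho_t)+\beta\,\mathrm{KL}(\rho_t\|\nu_t)\big].\tag{7}$$
The function $\Phi_t$ is smooth and convex, and $\nu_t$ has full support. Hence $\rho_t$ has full support, and its first-order optimality condition gives, for every $\rho$,
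$$\Phi_t(\rho_t)+\beta\,\mathrm{KL}(\rho_t\|\nu_t)\le\Phi_t(\rho)+\beta\big[\mathrm{KL}(\rho\|\nu_t)-\mathrm{KL}(\rho\|\rho_t)\big].\tag{8}$$
The mixing step ensures that
$$\mathrm{KL}(\rho\|\nu_t)\le\mathrm{KL}(\rho\|\pi)+\ln(T+1),\qquad\mathrm{KL}(\rho\|\nu_{t+1})\le\mathrm{KL}(\rho\|\rho_t)+1/T.$$

Take $\rho=\rho_{\theta_t}$ for a sequence with at most $K$ constant pieces. The bracket in (8) telescopes on each piece, up to $1/T$ per step. By Lemma 2 and $T\le e^d$, its total is at most $CKd\ln(2n)$. Combining (6)–(8) yields
$$\mathbb E\sum_t\ell_t(f_{\rho_t})\le\sum_tR_t(h_{\theta_t})+C\lambda T+\frac{CK\ln(2n)}{\lambda p}.$$
The choice of $\lambda$ completes the proof. ∎

In their common range, Theorems 1 and 3 show that the minimax excess error has order $\varepsilon_K$ for both batch and online methods. Waiting for all the data gains at most a constant factor. The regret bound contains no uncontrolled term such as $E(T)$.

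## 5. Two further limits

### 5.1. Low-degree estimators

Polynomials of low degree are a common proxy for efficient algorithms [17]. We say that an estimator has *degree $D$* if each recovered value is a polynomial of degree at most $D$ in the observed values. Its coefficients may depend arbitrarily on $O_1,\dots,O_T$.

**Theorem 4.** *Under Assumptions 1–2, suppose that $n\ge24$ and*
$$T\le\frac{\min\{d,p^{-2}\}}{192^2(D+1)^{34}}.$$
*Then every estimator of degree $D$ has $\mathcal E_1(\Theta_{\rm u})\ge1/40$ for some $\mathbf X$.*

The proof is in Appendix B. At $p=d^{-1/2}$, order $\sqrt d\ln d$ signals suffice for any fixed accuracy by Theorem 2. Estimators of polylogarithmic degree fail up to $T=d/\mathrm{polylog}(d)$. This is evidence of a computational gap, but it is not a lower bound for all efficient algorithms or for EM in particular.

### 5.2. The heat-kernel filter

The framework of [5] allows a general filter. The next example shows that Theorem 2 does not extend to the low-pass filter $g(\mathbf L)=e^{-\mathbf L}$.

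**Theorem 5.** *Under Assumptions 1–2, let $n\ge60$ and $T\le n/2$. For every estimator there is an $\mathbf X$ on which its error exceeds by at least $1/5$ the infimum of the errors of the rules (1) with $\boldsymbol\Sigma=e^{-2\mathbf L}$ and $\boldsymbol\mu=\mathbf 0$.*

**Proof.** Let the entries of $\mathbf X$ be independent fair bits. Every estimator has average error at least $1/4$.

Put $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/d$ and $\mathbf G=\boldsymbol\Pi\mathbf X\mathbf X^\top\boldsymbol\Pi+\tau\mathbf I$, with $\tau>0$. For large $w$, the matrix $\mathbf L=w\boldsymbol\Pi-\frac12\boldsymbol\Pi(\ln\mathbf G)\boldsymbol\Pi$ has zero row sums and negative off-diagonal entries. It is therefore a Laplacian, and
$$e^{2w}e^{-2\mathbf L}=\mathbf G+(e^{2w}-\tau)\mathbf 1\mathbf 1^\top/d.$$
Thus (1) is ridge regression of $\mathbf x_t$ on the rows of $\mathbf X$, with an intercept. Letting $w\to\infty$ and then $\tau\to0$ gives the least-squares affine fit with slope of minimum norm.

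The $t$th unit vector is a slope that fits exactly, and the fitted slope is an orthogonal projection of it. So the squared prediction error is at most $T$, a bound that also holds when nothing is observed. The error is zero if the observed rows affinely span $\mathbb R^T$.

It suffices that they affinely span $\mathbb F_2^T$. A union bound over affine hyperplanes bounds the failure probability by $2^{T+1}(1-p/2)^{d-1}\le4(2/e)^{n/2}$. The average benchmark error is therefore at most $2n(2/e)^{n/2}\le1/20$. ∎

For fixed $p$, the required number of signals is logarithmic in $d$ for the smoothness filter and at least linear for the heat kernel.

## 6. Conclusion

For bounded signals under independent erasures, we found the minimax cost of not knowing the best interpolating graph, in the range covered by Theorems 1 and 3. This cost is the same for batch and online methods up to a constant. The rate outside that range, general missing-at-random mechanisms, and the best rate achievable in polynomial time remain open.

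## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The construction uses random ranks, as in Cohen's least-element lists [18], and walks that stop at earlier nodes, as in Wilson's algorithm [19].

*The coupling.* Draw $\mathbf u$ with independent Bernoulli entries of mean $\boldsymbol\mu$. Independently, rank the nodes by a uniform permutation and run an independent auxiliary walk from each node $v$. Let $\mathrm{next}(v)$ be the first node of smaller rank that this walk visits, or $\bot$. Let the *segment* of $v$ list the distinct nodes visited before then, in order of first visit.

Starting from $v_0=i$, follow the auxiliary walk of $v_k$ until it reaches $v_{k+1}=\mathrm{next}(v_k)$, and then switch to the walk of $v_{k+1}$. The ranks decrease, so each piece uses a fresh walk. Given the ranks, the strong Markov property shows that the result is a $\mathbf P$-walk from $i$. We use it to define $J(i,O)$. Its first-visit list $\sigma_i$ is therefore independent of the ranks, and it is the concatenation of the segments of $v_0,v_1,\dots$ with repetitions removed.

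*The sketches.* Write $\eta=\eta_j$. Keep the segments of the nodes with rank in $(n\eta,n/\eta]$. Cut each into consecutive blocks of $\lceil\eta/p\rceil$ nodes, allowing a shorter last block. There are at most $B_j$ blocks.

Each block points to the next block of its segment. The last block of $v$ points to the first block of $\mathrm{next}(v)$ if that segment is kept. Node $i$ points to the first block of the first kept segment among $v_0,v_1,\dots$. All other pointers are $\bot$.

Given that $v$ has rank $r$, the nodes of smaller rank form a uniform $(r-1)$-subset of the other nodes. Its segment thus has expected length at most $1+(d-r)/r=d/r$. Hence
$$\mathbb E|s_j|\le d\sum_{n\eta<r\le n/\eta}\frac1r\le d(1+2j\ln16)\le7jd.$$

*Accuracy.* The kept part of the concatenation starts at the first node of rank at most $n/\eta$. It ends just before the first node of rank at most $n\eta$. If $J=J(i,O)$ is $\bot$, the sketch also returns $\bot$. Otherwise the sketch returns $J$ unless one of three events occurs.

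1. A node of $O$ precedes all nodes of rank at most $n/\eta$ in $\sigma_i$. The expected length of that prefix is at most $d/(\lfloor n/\eta\rfloor+1)\le\eta/p$, so the probability is at most $\eta$.
2. A node of rank at most $n\eta$ occurs at or before $J$. The prefix through $J$ has expected length at most $1+1/q\le3/p$ and is independent of the ranks. The probability is at most $(3/p)(n\eta/d)=3\eta$.
3. The first occurrence of $J$ lies in a kept block that contains another node of $O$. Given the walks, the ranks and $J$, each other node belongs to $O$ with probability at most $q$. The block has fewer than $\eta/p$ other nodes, so the probability is at most $\eta$.

The three bounds sum to $5\eta$. ∎

**Proof of Lemma 2.** We select a random level, as in [20]. Let $\rho_\theta$ choose $j\in[N]$ with probability $2^{-j}$ and return the atom $(j,s_j,s_{j-1})$ from Lemma 1. The remaining mass goes to the zero atom. Telescoping gives $f_{\rho_\theta}=\mathbb EF_{s_N}\in[-1,2]$. By Lemma 1, the expected approximation error is at most $10\cdot16^{-N}\le C\lambda$.

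At level $j$, we have $\psi_a\le4\cdot2^j$. For $j\ge2$, we have $\psi_a=1$ unless the two sketches select different nodes. Since $O_t'$ is a $p/2$-thinning of $\mathcal V$, Lemma 1 gives $\Pr(\psi_a\ne1)\le85\cdot16^{-j}$. This bound is trivial for $j=1$. Therefore $\mathbb Ev_t(\rho_\theta)\le1+256\cdot85$.

Define a law $\pi_j$ on sketches of level $j$ as follows. Put each node in each block independently with probability $1/B_j$, and then choose $\mathbf u$ and the pointers uniformly. There are at most $|s|$ non-empty blocks, so
$$-\ln\pi_j(s)\le3d+(d+2|s|)\ln(B_j+1).$$
Since $\ln(B_j+1)\le Cj\ln(2n)$, we obtain $\mathbb E[-\ln\pi_j(s_j)]\le Cj^2d\ln(2n)$.

Let $\pi$ choose the level or the zero atom with the same probabilities as $\rho_\theta$, and then draw $s\sim\pi_j$ and $s'\sim\pi_{j-1}$ independently. Here $\pi_0$ is the point mass at $s_0$. Dropping the entropy of $\rho_\theta$ within each level gives
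$$\mathrm{KL}(\rho_\theta\|\pi)\le\sum_j2^{-j}Cj^2d\ln(2n)\le Cd\ln(2n).\qquad∎$$

**Proof of Lemma 3.** We decouple the predictions from the validation nodes by thinning the observed set. The resulting bias is removed by the alternating extrapolation of Good and Toulmin [21].

Fix $t$ and two atoms $a,a'$, and write $O=O_t$ and $O'=O'_t$. Define
$$g_i(O)=\big(f_a(i,O\setminus i,\mathbf x_t)-\mathbf x_t[i]\big)\big(f_{a'}(i,O\setminus i,\mathbf x_t)-\mathbf x_t[i]\big).$$
Then $|g_i|\le\psi_a\psi_{a'}\le16\cdot4^N$.

*Extrapolation.* The value $g_i(O)$ is determined by the first member of $O$ in each of at most four lists, none of which contains $i$. Scan these lists in turn, never querying a node twice. This gives a decision tree. Each leaf $l$ has a value $g_l$, a set $P_l$ of nodes found present, and a disjoint set $Q_l$ of nodes found absent, with $|P_l|\le4$. A $q$-thinning of a set $S$ reaches $l$ with probability
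$$\mathbb I(P_l\subseteq S)\,q^{|P_l|}(1-q)^{|Q_l\cap S|}.\tag{9}$$

Let $U$ be a $\frac34$-thinning of $O$, and put
$$w_l=\mathbb I(P_l\subseteq U)\,(4/3)^{|P_l|}(-1/3)^{|Q_l\cap U|},\qquad\tilde g_i=\sum_lg_lw_l.$$
Since $\frac34\cdot\frac43=1$ and $\frac34(-\frac13)+\frac14=0$, the conditional mean $\mathbb E[w_l\mid O]$ is the indicator that $O$ reaches $l$.

Formula (9) with $S=U$ and $q=2/3$ gives $\sum_l|w_l|\le16$. With $S=O$ and $q=1/2$, it gives
$$\mathbb E\big[|w_l|\mid O\big]=\mathbb I(P_l\subseteq O)\,2^{-|Q_l\cap O|}\le16\Pr(O'\text{ reaches }l\mid O).$$
These facts and the Cauchy–Schwarz inequality yield
$$\mathbb E[\tilde g_i\mid O]=g_i(O),\qquad|\tilde g_i|\le256\cdot4^N,\qquad\mathbb E[\tilde g_i^2\mid O]\le256\,\mathbb E[g_i(O')^2\mid O].\tag{10}$$

*Concentration.* Let
$$\zeta_i=\frac p{1-p}\,\mathbb I(i\notin O)-4\,\mathbb I(i\in O\setminus U).$$
Given $U$, the $\tilde g_i$ are constants and the $\zeta_i$ are independent and centered. Since $p\le0.9$, we have $|\zeta_i|\le9$ and
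$$\mathbb E[\zeta_i^2\mid U]\le\frac{p^2/(1-p)+4p}{1-3p/4}\le40p.$$
The choice of $N$ gives $|\lambda\zeta_i\tilde g_i|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E\exp\Big(\lambda\sum_i\zeta_i\tilde g_i-40p\lambda^2\sum_i\tilde g_i^2\Big)\le1.\tag{11}$$

Given $O$, the variables $\zeta_i$ and $\tilde g_i$ are independent, because the tree for $g_i$ never queries $i$. Consequently,
$$\mathbb E\Big[\sum_i\zeta_i\tilde g_i\,\Big|\,O\Big]=\frac p{1-p}\sum_{i\notin O}g_i(O)-\sum_{i\in O}g_i(O)=:\Delta_t(a,a').$$
Apply Jensen's inequality to (11) conditionally on $O$. Together with (10) and $g_i^2\le(\psi_a^4+\psi_{a'}^4)/2$, this gives $\mathbb Ee^{G_t(a,a')}\le1$, where
$$G_t(a,a')=\lambda\Delta_t(a,a')-\tfrac12C_0\lambda^2n\big(v_t(a)+v_t(a')\big).$$

*Change of measure.* The average of $G_t$ under $\rho\otimes\rho$ is $\lambda n[\ell_t(f_\rho)-\Phi_t(\rho)]$. The Gibbs variational inequality therefore gives
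$$\lambda n\sum_{t\in I}\big[\ell_t(f_\rho)-\Phi_t(\rho)\big]\le2\,\mathrm{KL}(\rho\|\nu)+\ln\sum_{a,a'}\nu(a)\nu(a')\,e^{\sum_{t\in I}G_t(a,a')}.$$
The sets $(O_t)_{t\in I}$ are independent of each other and of $\nu$. By Jensen's inequality, the last term has non-positive expectation. ∎

## Appendix B. Proof of Theorem 4

The instance is a noisy version of the clustering prior in [11], with a missing value as the estimand. We use the cumulant method of [17] and the conditioning argument of [22].

Let $M=\lfloor n/24\rfloor\ge n/48$. Draw independent uniform labels $c_i\in[M]$ and independent uniform signs $\omega_i$ and $z_{c,t}$. Put $S_{it}=\omega_iz_{c_i,t}$. Given these variables, let $Y_{it}=2\mathbf x_t[i]-1$ be independent signs with means $S_{it}/2$.

*The benchmark.* Join the nodes with equal $(c_i,\omega_i)$ into unweighted cliques, and take $\boldsymbol\mu=\mathbf 1/2$. If $Q$ other nodes in the clique of $i$ are observed, (2) returns their average, or $1/2$ when $Q=0$. The mean squared error is at most $3/16+3/(8(Q+1))$. Since $Q$ is binomial with parameters $d-1$ and $p/(2M)$, we have $\mathbb E(Q+1)^{-1}\le2M/n\le1/12$. The average benchmark error is thus at most $7/32$.

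*Reduction to cumulants.* Fix the observed sets and a missing entry $e_0$. For a set $H$ of other entries, let $\kappa_H$ be the joint cumulant of $(S_e)_{e\in H\cup\{e_0\}}$. Write $Y^H=\prod_{e\in H}Y_e$, and similarly for other variables. Put
$$Z_e=\tfrac43(Y_e-S_e/2),\qquad\Psi=\sum_{H\text{ observed},\,|H|\le D}2^{-|H|-1}\kappa_HZ^H.$$
Given $S$, we have $\mathbb EZ_e=0$, $\mathbb EZ_eY_e=1$ and $\mathbb EZ_e^2=4/3$. For an observed set $A$ with $|A|\le D$, the moment–cumulant identity gives
$$\mathbb E[\Psi Y^A]=2^{-|A|-1}\sum_{H\subseteq A}\kappa_H\,\mathbb ES^{A\setminus H}=\mathbb E[Y_{e_0}Y^A].$$
Every polynomial $\phi$ of degree at most $D$ in the observed values therefore satisfies $\mathbb E(\phi-Y_{e_0})^2\ge1-\mathbb E\Psi^2$. The $Z^H$ are orthogonal, so $\mathbb E\Psi^2\le\frac14\sum_H\kappa_H^2$. After rescaling and averaging over the observed sets, the estimator's error is at least
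$$\frac14-\frac1{16}\sum_{|H|\le D}p^{|H|}\kappa_H^2.\tag{12}$$

*Bounding one cumulant.* Suppose that $H\cup\{e_0\}$ has $k$ entries in $a$ rows and $b$ columns. Flipping a row or column of $S$ preserves its law. So $\kappa_H=0$ unless every row and column contains an even number of these entries, which forces $k\ge4$ and $a,b\le k/2$. We claim that
$$|\kappa_H|\le k^{3k}M^{1-a}.\tag{13}$$

The coefficients in the moment expansion of a cumulant of order $r$ have total absolute value at most $r^r$. In particular, the $r$th cumulant $\chi_r$ of a uniform sign satisfies $|\chi_r|\le r^r$.

Condition on the labels and row signs. The law of total cumulance expresses $\kappa_H$ as a sum, over at most $k^k$ partitions of $H\cup\{e_0\}$, of the joint cumulants of variables $\chi_{|B|}I_B$ indexed by the parts $B$. Here $I_B$ is the product of the row signs of the entries of $B$ if they share a column and a label, and it is zero otherwise.

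Join two rows when they meet a common part. If the resulting graph is disconnected, the $I_B$ split into independent families and their cumulant vanishes. Otherwise, expand it into products of moments. Each moment is at most $M^{-r}$ in absolute value, where $r$ is the size of a spanning forest for the label equalities it requires. In any product, these forests together connect all $a$ rows, so the product is at most $M^{1-a}$ in absolute value. The partitions, the factors $\chi_{|B|}$ and the expansion each contribute at most $k^k$. This proves (13).

*Summation.* At most $d^{a-1}T^{b-1}k^{2k}$ sets $H$ have given parameters $(k,a,b)$. Let
$$\xi^2=p^2T\max\{1,d/M^2\}\le48^2\,T/\min\{d,p^{-2}\}.$$
The hypothesis gives $(D+1)^{17}\xi\le1/4$. Since $a-1,b-1\le(k-2)/2$, and $8k+2\le17(k-2)$ for $k\ge4$,
$$\sum_{|H|\le D}p^{|H|}\kappa_H^2\le\sum_{k=4}^{D+1}k^{8k+2}\xi^{k-2}\le\sum_{k\ge4}4^{2-k}=\frac1{12}.$$
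By (12), the average excess error is at least $1/4-1/192-7/32>1/40$. ∎
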